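# A Universal Query Order for Online Learning over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the active learning problem of Herbster, Pontil and Wainer (2005), in which a learner queries $s$ vertices of a graph and then pays for its mistakes in online prediction. We show that every weighted graph has one ordering of its vertices, computable in randomized polynomial time, whose prefixes are near-optimal query sets for all budgets and all cut sizes at once. With the first $s$ labels one can predict with $O(\mathrm{OPT}+\log n)$ mistakes, where OPT is the minimax number for learners that know the cut size and choose their $s$ queries adaptively. The additive term is unavoidable for fixed query sets, and it disappears against any bound that is concave in the cut size. The ordering is built from bond percolation. A second ordering, built from effective resistance, plays the same role for minimum norm interpolation.

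## 1. Introduction

Suppose that the $n$ vertices of a known graph carry unknown binary labels. A learner may ask for $s$ of these labels at no cost. An adversary then presents vertices one at a time, and the learner predicts each label before seeing it. Which vertices should the learner ask for?

Herbster et al. (2005, Section 5) posed this problem. They showed that the progress made by a projection algorithm during the queries can be subtracted in its mistake bound, and they derived a greedy rule that favors uncertain and central vertices. Their analysis does not compare this rule with the best possible one. The best choice could depend on the budget, on the cut size of the labeling and on the answers received so far.

We prove that it hardly depends on any of them. Let $\mathrm{OPT}(s,k)$ be the minimax number of mistakes after $s$ adaptive queries, over labelings of cut size at most $k$. From the graph alone we compute an ordering $v_1,\dots,v_n$ and numbers $\beta_1\ge\dots\ge\beta_n=0$. For every $s\ge1$ and every $k$, the labels of $v_1,\dots,v_s$ allow prediction with $O(U(s,k))$ mistakes, where

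$$U(s,k):=\min_{j\ge0}\,(j+\beta_{s+j}\,k)=O(\mathrm{OPT}(s,k)+\log n).\tag{1}$$

The constants are universal, and both sides use exactly the same number of queries. The ordering and the curve $U$ are computed in polynomial time. We claim no such running time for the predictor that attains (1).

Prediction without queries has been studied extensively. Optimal bounds are known on trees (Cesa-Bianchi et al., 2009). General graphs have been treated through paths, routing and random spanning trees (Herbster et al., 2008; Fakcharoenphol & Kijsirikul, 2008; Cesa-Bianchi et al., 2013). Work on query selection has concentrated on other objectives. One is the error when no feedback follows the queries (Guillory & Bilmes, 2009). This is understood on trees (Cesa-Bianchi et al., 2010). On general graphs the associated objective has been approximated with $O(\log n)$ times more queries (Cohen-Addad et al., 2025), or within $\tilde O(\log^{1.5}n)$ at the exact budget (John et al., 2026). Others are the total or largest resistance to the chosen set (Mahalanabis & Štefankovič, 2012; Fornace & Lindsey, 2024; arXiv:2612.12105) and the number of queries needed to locate a boundary (Dasarathy et al., 2015; Karzand & Nowak, 2019). We know of no earlier approximation guarantee, on general graphs, for choosing queries to minimize the mistakes that follow them.

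Section 2 introduces percolation covers, and Section 3 constructs the ordering. In Section 4 we relate covers to mistake bounds. Section 5 proves (1) and its counterpart for the projection algorithm, and Section 6 gives examples.

## 2. Percolation on a Graph

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and rational weights $w_e>0$. For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one end in $A$. Let $y_A$ be the labeling that is $-1$ on $A$ and $+1$ elsewhere. For $y=y_A$ we write $\partial y=\partial A$ and call $\Phi(y):=w(\partial y)$ the *cut size*. We write $\log$ for $\log_2$ and $T-t$ for $T\setminus\{t\}$.

Learners are deterministic unless stated otherwise, and vertices may repeat in a trial sequence. We define $\mathrm{OPT}(s,k)$ as the least $m$ for which some learner, after $s$ adaptive queries, makes at most $m$ mistakes on every trial sequence whenever $\Phi(y)\le k$. This learner may depend on $s$ and $k$.

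In *percolation at intensity* $\beta$, each edge $e$ is independently *open* with probability $1-e^{-\beta w_e}$ and is otherwise *closed*. We denote the set of open edges by $\omega$ and its law by $\mathbb P_\beta$. The components of $(V,\omega)$ are *clusters*, and $v\leftrightarrow Z$ means that the cluster of $v$ meets $Z$. Two facts follow from the definition.

**(P1)** The union of independent samples at intensities $\beta$ and $\gamma$ is a sample at intensity $\beta+\gamma$. Hence $\mathbb P_{i\beta}(v\not\leftrightarrow Z)\le\mathbb P_\beta(v\not\leftrightarrow Z)^i$ for every positive integer $i$.

**(P2)** All edges of $\partial y$ are closed with probability $e^{-\beta\Phi(y)}$. Conditionally on this event, the open edges are distributed as $\omega\setminus\partial y$ for an unconditioned $\omega$. Moreover $\mathbb E|\omega\cap\partial y|\le\beta\Phi(y)$.

**Definition 2.1.** *A set $Z\subseteq V$ is a $\beta$-cover if $\mathbb P_\beta(v\leftrightarrow Z)\ge1/2$ for every $v\in V$.*

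## 3. Ordering Algorithm

We seek an ordering in which every prefix is a cover at nearly the least intensity possible for its size. For covers of a metric space by balls, farthest-first traversal achieves this (Gonzalez, 1985). Its pigeonhole argument does not apply here, because a vertex may be likely to reach $Z$ without being likely to reach any given member of $Z$. We use a fractional matching instead.

**Definition 3.1.** *A set $T$ is $\gamma$-scattered if $\mathbb P_\gamma(t\leftrightarrow T-t)\le1/36$ for every $t\in T$.*

**Lemma 3.1.** *If $T$ is $2\beta$-scattered and $Z$ is a $\beta$-cover, then $|T|\le|Z|$.*

*Proof.* Call $z\in Z$ *remote for* $t\in T$ if $\mathbb P_\beta(z\leftrightarrow T-t)<1/8$. Sample $\omega$ at intensity $\beta$. When $t\leftrightarrow Z$, let $z(t)$ be the first vertex of $Z$ in the cluster of $t$, in some fixed order. If $z(t)$ is not remote for $t$, a second independent sample joins it to $T-t$ with probability at least $1/8$. By (P1), the probability that $z(t)$ exists and is not remote for $t$ is therefore at most $8/36$.

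Define a matrix by

$$a(t,z):=\mathbb P_\beta\big(z(t)=z,\ t\not\leftrightarrow T-t\big)$$

if $z$ is remote for $t$, and $a(t,z):=0$ otherwise. Each row sums to at least $1/2-8/36-1/36=1/4$.

Suppose that column $z$ has two nonzero entries, in rows $t$ and $t'$. Since $T=(T-t)\cup(T-t')$, we have $\mathbb P_\beta(z\leftrightarrow T)<1/4$. The events defining the entries of this column are disjoint, and each implies $z\leftrightarrow T$. So the column sums to less than $1/4$.

Now scale every row to have sum one, which multiplies each entry by at most 4. A column with several nonzero entries then has sum at most one, and so does a column with a single nonzero entry. Summing all entries gives $|T|\le|Z|$. □

> **Input:** A weighted graph $G$.
> **Initialization:** $T_0=V$; $\gamma_0=1/(36\,w(E))$.
> **for** $i=1,2,\dots$ **until** $|T_i|=1$ **do**
> 1. Set $\gamma_i=2\gamma_{i-1}$ and draw $N$ samples at intensity $\gamma_i$.
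> 2. Let $F(T)$ be the average number of clusters meeting $T$, minus $\frac{49}{50}|T|$.
> 3. Starting from $\emptyset$, add or remove single vertices of $T_{i-1}$ while this increases $F$. Call the result $T_i$.
>
> **Output:** An ordering of $V$ in which every $T_i$ is a prefix. For $1\le p<n$, the number $\beta_p=420\gamma_i$, where $i$ is least with $|T_i|\le p$. For $p\ge n$, the number $\beta_p=0$.
>
> **Algorithm 1:** Percolation ordering.

We write $S_p$ for the first $p$ vertices of the ordering, with $S_p=V$ for $p\ge n$.

**Theorem 3.1.** *For a suitable $N$, Algorithm 1 runs in time polynomial in the input size and $\log(1/\delta)$, and with probability at least $1-\delta$ the following hold for all $p\ge1$.*

*(i) The set $S_p$ is a $\beta_p$-cover.*

*(ii) If some $\beta$-cover has at most $p$ vertices, then $\beta_p\le1680\beta$.*

*Proof.* Let $I\ge1$ be least with $\gamma_I\ge\ln(2n)/\min_e w_e$. It is polynomial in the input size, and we abort if the loop passes stage $I$. Take $N=O(n+\log(I/\delta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every event $x\leftrightarrow T$ has empirical frequency within $1/200$ of its probability, at every stage. Assume this holds.

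We have $|F|\le n$, and each move gains at least $1/(50N)$, so step 3 takes polynomial time. Adding $x$ to $T$ changes $F$ by $1/50$ minus the frequency of $x\leftrightarrow T$. At a local maximum, therefore, $T_i$ is $\gamma_i$-scattered and

$$\mathbb P_{\gamma_i}(x\leftrightarrow T_i)\ge1/70\qquad\text{for all }x\in T_{i-1}.\tag{2}$$

In particular $T_i\neq\emptyset$. The set $T_0$ is $\gamma_0$-scattered, since at that intensity some edge is open with probability at most $1/36$. At intensity $\gamma_I$ a fixed spanning tree is open with probability at least $1/2$, so a scattered set has at most one element. Thus the loop ends by stage $I$.

Both claims are trivial for $p\ge n$. Let $p<n$ and let $i\ge1$ be least with $|T_i|\le p$.

For (i), start from any $x_0\in V$. For $l=1,\dots,i$, use a fresh sample at intensity $70(i-l+2)\gamma_l$ to join $x_{l-1}\in T_{l-1}$ to some $x_l\in T_l$. By (2) and (P1), step $l$ fails with probability at most $e^{-(i-l+2)}$. These probabilities sum to less than $1/2$. The intensities sum to at most $70\gamma_i\sum_{d\ge0}(d+2)2^{-d}=420\gamma_i$. Hence $T_i$, and with it $S_p$, is a $\beta_p$-cover.

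For (ii), the set $T_{i-1}$ is $\gamma_{i-1}$-scattered and has more than $p$ elements. Lemma 3.1 forces $\gamma_{i-1}<2\beta$, and $\beta_p=840\gamma_{i-1}$. □

## 4. Application to Online Prediction

We now show that the value of a labeled set is determined by the number of vertices needed to extend it to a cover.

### 4.1. From Covers to Learners

We use the weighted majority algorithm (Littlestone & Warmuth, 1994) in a mistake-driven form. This form tolerates experts that err on a constant fraction of the trials.

**Lemma 4.1.** *Consider a random online learner with finitely many possible values, and a class of labelings. Suppose that for each $y$ in the class, and each sequence of $\ell$ trials labeled by $y$, there is an event of probability at least $e^{-D(y)}$ given which the expected number of mistakes is at most $\ell/8+B(y)$. Then a deterministic learner makes at most $5D(y)+4B(y)$ mistakes on each $y$ in the class.*

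*Proof.* Treat the possible learners as experts, weighted by their probabilities, and predict by weighted majority. Ignore trials that are predicted correctly. After a mistake, pass the example to all experts and halve the weights of those that erred. After $\ell$ mistakes the total weight is at most $(3/4)^\ell$. Apply the hypothesis to the sequence of these $\ell$ examples. By Jensen's inequality the total weight is at least $e^{-D(y)}2^{-\ell/8-B(y)}$. The claim follows from $\log(4/3)-1/8>0.29$. □

**Theorem 4.1.** *Suppose that adding at most $j$ vertices to $S$ gives a $\beta$-cover $Z$. Then a learner that knows the labels of $S$ makes at most $27\beta\Phi(y)+4j$ mistakes on every $y$.*

*Proof.* Sample $\omega$ at intensity $3\beta$. Predict the label of an already labeled vertex in the same cluster if there is one, and $+1$ otherwise.

Fix $y$ and $\ell$ trials. Call a cluster *new* if it contains a trial vertex and avoids $S$. By (P1), each trial vertex misses $Z$ with probability at most $1/8$. So $\omega$ has at most $\ell/8+j$ new clusters in expectation. Deleting an edge increases their number by at most one. By (P2), given that $\partial y$ is closed, there are at most $\ell/8+j+3\beta\Phi(y)$ new clusters in expectation.

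On that event $y$ is constant on clusters, so the learner errs only on the first trial in a new cluster. Apply Lemma 4.1 with $D=3\beta\Phi$ and $B=j+3\beta\Phi$. □

### 4.2. From Learners to Covers

We say that $Z$ *has bound $m$ at $k$* if some online learner makes at most $m$ mistakes on every $y_A$ with $A\cap Z=\emptyset$ and $w(\partial A)\le k$. This property passes to supersets of $Z$.

Call a set $A$ *sealed* if all edges of $\partial A$ are closed, and define

$$\kappa(P,Y):=\min\{w(\partial A): P\subseteq A\subseteq V\setminus Y,\ A\text{ sealed}\},$$

with $\min\emptyset=\infty$. Opening edges can only increase $\kappa$. Also, $\kappa(v,Y)=\infty$ exactly when $v\leftrightarrow Y$.

The next lemma says that a good learner could be used to win a bet against the percolation. Its use of a minimum witness is in the spirit of the encoding argument of Park and Pham (2024). For related results on cutsets and percolation, see (Easo et al., 2025; Hartarsky et al., 2026).

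**Lemma 4.2.** *If $Y$ has bound $m$ at $k$, then for all $P$, $\beta$ and $t$,*

$$\mathbb P_\beta\big(t\le\kappa(P,Y)\le k\big)\le4^m e^{-\beta t/2}.$$

*Proof.* We may take $m$ to be an integer. Run the following procedure for at most $m+1$ rounds. In each round, $H$ is the set of vertices on which the learner would currently predict $-1$.

1. If there is a vertex in $P\setminus H$ or in $Y\cap H$, select one.
2. Otherwise inspect the edges of $\partial H$ until an open one is found, and select one of its ends by a fair coin. If none is open, halt.
3. Give the selected vertex to the learner, with the label opposite to its prediction.

Start with wealth one. When an edge $e$ is first inspected, multiply the wealth by $e^{\beta w_e/2}$ if it is closed and by $1/2$ if it is open. With $z=e^{-\beta w_e/2}$, the expected factor is $z+(1-z^2)/2\le1$. So the final wealth has expectation at most one.

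Fix $\omega$ with $t\le\kappa(P,Y)\le k$, and let $A$ attain the minimum. A vertex selected in step 1 is misclassified with respect to $y_A$. An open edge of $\partial H$ is not in $\partial A$, so exactly one of its ends is misclassified. Hence, with probability at least $2^{-m}$ over the coins, all examples given in the first $m$ rounds agree with $y_A$.

In that case the procedure halts by round $m+1$, since otherwise we could force $m+1$ mistakes on $y_A$. When it halts, $H$ is sealed and $P\subseteq H\subseteq V\setminus Y$, so $w(\partial H)\ge t$. All of $\partial H$ has been inspected, and at most $m$ open edges have been seen. The wealth is then at least $2^{-m}e^{\beta t/2}$. Taking expectations proves the lemma. □

We treat light and heavy sealed sets separately. The light ones are controlled by a few additional vertices.

**Lemma 4.3.** *Suppose that $S$ has bound $m$ at $k>0$, where $m$ is an integer, and let $\beta\ge120m/k$. Then there is $Z\supseteq S$ with $|Z\setminus S|\le32m$ such that*

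$$\mathbb P_\beta\big(\kappa(v,Z)\le k\big)\le1/16\qquad\text{for all }v\in V.\tag{3}$$

*Proof.* If $m=0$, no nonempty $A$ avoiding $S$ has $w(\partial A)\le k$, and we take $Z=S$. Let $m\ge1$. Starting from $S$, repeatedly add a vertex that violates (3). Suppose this produces $X=\{x_1,\dots,x_{32m}\}$. Call $x_i$ *free* if $\kappa(x_i,S\cup\{x_1,\dots,x_{i-1}\})\le k$. The expected number of free vertices exceeds $2m$.

For $P\subseteq X$ put $\kappa_P:=\kappa(P,S\cup(X\setminus P))$. By Lemma 4.2, the probability that some $\kappa_P$ lies in $[k/2,k]$ is at most $2^{32m}4^me^{-30m}\le1/32$.

Suppose that none does, and let $\mathcal F:=\{P\subseteq X:\kappa_P\le k\}$. Any two members of $\mathcal F$ have sealed witnesses with boundary weight below $k/2$. The symmetric difference of these witnesses is sealed, avoids $S$ and has boundary weight below $k$. Thus $\mathcal F$ is a linear subspace of $\mathbb F_2^X$.

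Each free $x_i$ is the first element of some member of $\mathcal F$, so the number of free vertices is at most $d:=\dim\mathcal F$. A subspace of dimension $d$ realizes every pattern on some $d$ coordinates. On those vertices an adversary can force $d$ mistakes, so $d\le m$.

The expected number of free vertices is therefore at most $m+32m/32=2m$, a contradiction. □

**Lemma 4.4.** *Suppose that $Z$ has bound $ak'$ at every $k'\ge k$, where $ak\ge1/2$. If $\beta\ge16a$, then $\mathbb P_\beta(k\le\kappa(v,Z)<\infty)\le1/8$ for all $v$.*

*Proof.* For $t=2^ik$, Lemma 4.2 bounds the probability of $t\le\kappa(v,Z)\le2t$ by $4^{2at}e^{-8at}\le e^{-5at}$. Sum over $i\ge0$. □

Lemma 4.4 needs a mistake bound at all large cut sizes, whereas $\mathrm{OPT}(s,k)$ concerns only one. The next lemma bridges this gap, and it is the only source of the term $\log n$. It uses prediction by routing (Fakcharoenphol & Kijsirikul, 2008) with multiplicative edge lengths (Garg & Könemann, 2007).

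**Lemma 4.5.** *If $Z$ satisfies (3), then $Z$ has bound $ak'$ at every $k'\ge k$, where $a=13\beta+776(\log n)/k$.*

*Proof.* Let $c_e:=\min(w_e,k)$. Choose an integer $J$ so large that $\theta_e:=k/(64Jc_e)\le1$ for all $e$.

We define a random learner. It samples the percolation at intensity $\beta$, gives open edges length $d_e=0$, and gives closed edges length $d_e=k/(n^2c_e)$. The labeled vertices are those of earlier trials and those of $Z$, which have label $+1$. On a trial with vertex $v$ the learner performs the following step $J$ times.

- If $v$ is within distance one of the labeled vertices, take a shortest path to them and report the label at its end. Multiply $d_e$ by $1+\theta_e$ along the path.
- Otherwise report $+1$ and call the trial *stalled*.

The learner predicts with its $i$-th report, where $i\in\{1,\dots,J\}$ is drawn uniformly at the start.

Fix $y=y_A$ with $A\cap Z=\emptyset$ and a sequence of $\ell$ trials. Condition on $\partial y$ being closed, and represent the open edges as $\omega\setminus\partial y$, as in (P2).

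First consider trials that are not stalled. A wrong report uses an edge of $\partial y$. Such an edge starts with length at least $n^{-2}$ and has length at most one whenever it is used. Since $1+\theta_e\ge2^{\theta_e}$, it is used at most $1+2(\log n)/\theta_e\le192Jc_e(\log n)/k$ times. Averaged over $i$, these trials contribute at most $192\Phi(y)(\log n)/k$ mistakes.

Next we count stalled trials. The volume $\sum_ec_ed_e$ starts at no more than $k/2$ and grows by at most $k/(64J)$ per step. Its final value is thus at most $k/2+k\ell/64$. Lengths never decrease, so in the final metric the vertices of stalled trials are at distance more than one from each other and from $Z$. Their balls of radius $1/2$ are disjoint and avoid $Z$.

Discard those stalled vertices $v$ whose ball contains an end of an edge of $\omega\cap\partial y$. Also discard those with $\kappa(v,Z)\le k$ in the unconditioned $\omega$. By (P2) and (3), at most $2\beta\Phi(y)+\ell/16$ are discarded in expectation.

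For a remaining $v$, every ball $A_\rho$ around $v$ of radius $\rho\in[0,1/2]$ is sealed in $\omega$. Hence $w(\partial A_\rho)>k$, so $c(\partial A_\rho)\ge k$ and

$$\int_0^{1/2}c(\partial A_\rho)\,d\rho\ge k/2.$$

An edge contributes at most $c_ed_e$ to such an integral, and it contributes for at most two vertices $v$. Comparing with the final volume, at most $2+\ell/16$ vertices remain.

Lemma 4.1 now applies with $D=\beta\Phi$ and $B=2+2\beta\Phi+192\Phi(\log n)/k$. It gives at most $8+13\beta\Phi+768\Phi(\log n)/k$ mistakes. This is at most $ak'$ when $\Phi\le k'$ and $k'\ge k$. □

**Theorem 4.2.** *Let $S\subseteq V$.*

*(i) If $S$ has bound $m$ at some $k>0$, then adding at most $32m$ vertices to $S$ gives a cover at intensity $25000(m+\log n)/k$.*

*(ii) If $a>0$, $b\ge0$ and $S$ has bound $ak+b$ at every $k$, then adding at most $64b$ vertices to $S$ gives a $240a$-cover.*

*Proof.* For (i), we may take $m$ to be an integer. Take $Z$ from Lemma 4.3 with $\beta=120m/k$, and take $a$ from Lemma 4.5. We have $\beta\le16a\le25000(m+\log n)/k$. At intensity $16a$, inequality (3) and Lemma 4.4 give $\mathbb P(\kappa(v,Z)<\infty)\le1/16+1/8$.

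For (ii), put $k=\max(b,1/4)/a$ and $m=\lfloor ak+b\rfloor$. Then $m\le2b$ and $m\le2ak$. Take $Z$ from Lemma 4.3 with $\beta=240a$. The set $Z$ has bound $2ak'$ at every $k'\ge k$, and $2ak\ge1/2$. We conclude as before, using Lemma 4.4 with $2a$ in place of $a$. □

## 5. Active Learning

We can now prove the main result. Fix an output of Algorithm 1 for which Theorem 3.1 holds, and define $U$ as in (1).

**Theorem 5.1.** *There is a universal constant $C$ such that the following hold for every $s\ge1$.*

*(a) A learner that queries $S_s$, and knows nothing about the cut size, makes at most $256\,U(s,\Phi(y))$ mistakes on every labeling $y$.*

*(b) For every $k\ge0$, we have $U(s,k)\le C\,(\mathrm{OPT}(s,k)+\log n)$.*

*(c) Suppose that some learner with $s$ adaptive queries makes at most $f(\Phi(y))$ mistakes on every $y$, where $f:[0,\infty)\to[0,\infty)$ is concave. Then $U(s,k)\le Cf(k)$ for every $k\ge0$.*

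*Proof.* (a) The learner works in phases $i=0,1,\dots$. In phase $i$ it starts the learner of Theorem 4.1 with $S=S_s$ and $Z=S_{s+2^i-1}$. It ends the phase once that learner has made more than $31\cdot2^i$ mistakes.

Let $j$ attain the minimum $U=U(s,\Phi(y))$. The numbers $\beta_p$ are nonincreasing, so a phase with $2^i\ge\max(j+1,\beta_{s+j}\Phi(y))$ never ends. If $U<1$, then $j=0$ and phase 0 makes at most $27U$ mistakes. Otherwise the first such phase has $2^i\le4U$, and the total is at most $64\cdot2^i\le256U$.

(b) The case $k=0$ is trivial. For $k>0$, take a learner attaining $m=\mathrm{OPT}(s,k)$ and answer $+1$ to all its queries. This is a classical device for removing adaptivity (Traub et al., 1988). Let $S$ be the set it queries. Every $y_A$ with $A\cap S=\emptyset$ gives these same answers, so $S$ has bound $m$ at $k$.

By Theorem 4.2(i), there is a cover with at most $s+32m$ vertices at intensity $25000(m+\log n)/k$. Theorem 3.1(ii) then gives $\beta_{s+32m}\,k=O(m+\log n)$. Take $j=32m$ in (1).

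(c) Fix $k>0$. Since $f$ is concave and nonnegative, it has a majorant $k'\mapsto ak'+b$ with $a,b\ge0$ and equality at $k$. We may assume $a>0$, by increasing $a$ slightly and passing to the limit. Define $S$ as in (b). Theorems 4.2(ii) and 3.1(ii) give $\beta_{s+j}=O(a)$ for $j=\lfloor64b\rfloor$. Hence $U(s,k)=O(b+ak)$. □

By (a) and (b), the computed curve $U$ determines $\mathrm{OPT}(s,k)$ up to a constant factor and an additive $O(\log n)$, for all $s\ge1$ and all $k$.

Herbster et al. (2005) also allow active trials in the middle of the sequence. For concave bounds, a constant factor in the budget pays for this freedom, and even for queries that are not labels.

**Corollary 5.1.** *Suppose that a learner asks at most $s\ge1$ arbitrary yes-or-no questions about $y$, at times of its choice, and makes at most $f(\Phi(y))$ mistakes on every $y$, with $f$ as above. Then $U(256s,k)=O(f(k))$ for every $k$.*

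*Proof.* Take $a$ and $b$ as in the proof of (c). Guess the $s$ answers uniformly at random. On any fixed sequence all guesses are right with probability at least $2^{-s}$. Lemma 4.1 gives a learner that asks no questions and makes at most $4a\Phi(y)+4b+4s$ mistakes. Theorem 4.2(ii), with $S=\emptyset$, gives a $960a$-cover of at most $256s+256b$ vertices. Apply Theorem 3.1(ii) and take $j=\lfloor256b\rfloor$. □

### 5.1. Queries for the Projection Algorithm

The bounds of Herbster et al. (2005) are stated in terms of $\|u\|^2=u^\top Lu$, where $L$ is the graph Laplacian and $u$ interpolates the observed labels. This setting also has a universal ordering, and here both selection and prediction take deterministic polynomial time. We drop their constraint that $u$ sums to zero.

Let $\mathrm{OPT}_2(s,Q)$ be the minimax number of mistakes after $s$ adaptive queries, when all revealed labels must be interpolated by some $u\in\mathbb R^V$ with $\|u\|^2\le Q$. *Minimum norm interpolation* predicts with the sign of the interpolant of least norm.

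For nonempty $Y\subseteq V$, let $\Gamma_Y$ be the inverse of $L$ with the rows and columns of $Y$ removed, padded with zeros. Its entries are nonnegative, and $R(v,Y):=\Gamma_Y(v,v)$ is the effective resistance from $v$ to $Y$. We use standard facts on electrical networks (Lyons & Peres, 2016). One is Foster's theorem: in a connected network on $m+1$ vertices, the sum over edges of conductance times effective resistance is $m$.

Let $x_1$ maximize the diagonal entry $K_{vv}$ of $K=L^+$. Put $X_i=\{x_1,\dots,x_i\}$, and let $x_{i+1}$ attain $r_i:=\max_vR(v,X_i)$. Set $r_i=0$ for $i\ge n$. This is the familiar rule of pivoted Cholesky factorization. It prefers peripheral vertices, whereas the rule of Herbster et al. (2005) prefers central ones. The key fact is that no selected vertex is made redundant by later ones.

**Lemma 5.1.** *If $1\le p<n$ and $T=X_{p+1}$, then $R(t,T-t)\ge r_p/2$ for every $t\in T$.*

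*Proof.* Let $t=x_i$ and $Y=T-t$. Put $\Gamma=K$ if $i=1$ and $\Gamma=\Gamma_{X_{i-1}}$ otherwise. Let $g$ be column $t$ of $\Gamma$. Since $\Gamma_{tt}$ is the largest diagonal entry, every $z\in Y$ satisfies

$$2(g_t-g_z)\ge\Gamma_{tt}+\Gamma_{zz}-2\Gamma_{tz}\ge r_p.$$

Indeed, the middle term is the resistance between $t$ and $z$ when $X_{i-1}$ is merged into one vertex. It is at least the resistance from the later of the two vertices to the set of its predecessors.

Let $\pi$ be the distribution of the vertex at which the random walk from $t$ first hits $Y$. Outside $Y$ we have $(Lg)_v\le1$ for $v=t$ and $(Lg)_v\le0$ otherwise. Hence

$$r_p/2\le g_t-\sum_{z\in Y}\pi_zg_z=\sum_v\Gamma_Y(t,v)(Lg)_v\le R(t,Y).\qquad\square$$

The first inequality below has the form of the cluster bounds in (Herbster, 2008; Herbster & Lever, 2009). The second compares it with all query strategies.

**Theorem 5.2.** *Let $s\ge1$, and suppose the revealed labels have an interpolant with $\|u\|^2\le Q$. After querying $X_s$, minimum norm interpolation makes at most*

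$$\min_{j\ge0}\,(4j+16\,r_{s+j}\,Q)\le260\,\mathrm{OPT}_2(s,Q)+256$$

*mistakes.*

*Proof.* Fix $j$ and let $r=r_{s+j}$. If $r=0$, at most $j$ vertices are unlabeled, so assume $r>0$. A mistake at $v$, when the labeled set is $Y$, increases the squared norm of the interpolant by at least $1/R(v,Y)$. So at most $16rQ$ mistakes have $R(v,Y)\le16r$.

Let $M$ be the set of vertices of the other mistakes, and put $m=|M|$. Merge $X_s$ into one vertex $o$. All resistances between vertices of $M\cup\{o\}$ exceed $16r$. Take the Schur complement onto this set, which preserves resistances. By Foster's theorem its total conductance is at most $m/(16r)$. Its Laplacian grounded at $o$ thus has trace at most $m/(8r)$.

The inverse of this grounded Laplacian is the $M\times M$ block of $\Gamma_{X_s}$. That block therefore has at least $m/2$ eigenvalues of size at least $4r$. The corresponding block of $\Gamma_{X_{s+j}}$ differs from it by rank at most $j$, is positive semidefinite, and has trace at most $mr$. Hence $4r(m/2-j)\le mr$, that is, $m\le4j$. This proves the mistake bound.

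For the comparison, let $j=\mathrm{OPT}_2(s,Q)$ and $r=r_{s+j}$. It suffices to show that $rQ<16(j+1)$. Suppose not, and let $T=X_{s+j+1}$. For $t\in T$, let $h_t$ be harmonic off $T$, equal to one at $t$ and zero on $T-t$. The $h_t$ are nonnegative and sum to one, so the functions $b_t:=\max(2h_t-1,0)$ have disjoint supports. Comparing edge by edge and using Lemma 5.1,

$$\|b_t\|^2\le2\,b_t^\top Lh_t=2/R(t,T-t)\le4/r.$$

Answer $+1$ to the $s$ queries of any learner. At least $j+1$ of the supports contain no queried vertex. Present $j+1$ of the corresponding vertices $t$, and contradict every prediction. If $W$ is the set of those labeled $-1$, then $u=1-2\sum_{t\in W}b_t$ interpolates all revealed labels. Nonnegative functions with disjoint supports satisfy $b_t^\top Lb_{t'}\le0$, so $\|u\|^2\le16(j+1)/r\le Q$. We have forced $j+1$ mistakes, a contradiction. □

## 6. Examples

**Clusters.** Suppose that an unweighted graph is covered by $c$ cliques, each with at least $d$ vertices. By the emergence of the giant component in a random graph, one vertex from each clique forms an $O(1/d)$-cover. Theorem 3.1(ii) gives $U(s,k)=O(\max(c-s,0)+k/d)$. The ordering achieves this without being told the cliques.

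**The additive term is necessary.** On an unweighted path with $k=1$, bisection determines the labeling with $s=\lceil\log n\rceil+2$ queries, so $\mathrm{OPT}(s,1)=0$. Any fixed set of $s$ vertices leaves at least $(n-s)/(s+1)$ consecutive vertices unqueried. Placing the cut edge among them forces $(1-o(1))\log n$ mistakes. Thus, apart from a constant factor, the most that adaptive queries can save is of the order of one binary search.

**Resistance does not suffice for cuts.** Take a path of $10s^2$ edges of weight $s$, and attach $s-1$ leaves to one end by edges of weight one. A cut of size at most $s-1$ contains no path edge. Querying the leaves and one path vertex shows that $\mathrm{OPT}(s,s-1)=0$.

Now consider the ordering of Section 5.1. Once a leaf is selected, every other leaf is within resistance 2 of the selected set. While fewer than $s$ vertices are selected, some path vertex is at resistance at least $5/2$. So $X_s$ contains at most one leaf, and any predictor can then be forced to make $s-2=\Omega(\sqrt n)$ mistakes. After the first $s$ vertices of the percolation ordering, $O(\log n)$ mistakes suffice.
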